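# The Price of Tractability in Multi-Party Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Collina, Goel, Gupta and Roth recovered the Bayesian bound on the time to agreement for two parties who are merely calibrated against each other's last message. We ask whether the same holds for $n$ parties. Bayesians who speak in turn reach $\epsilon$-agreement after about $1/\epsilon^2$ passes in expectation, however many of them there are. We show that calibrated parties can be slower, and we measure by how much.

For pairwise calibration we find the worst-case slowdown exactly as $\epsilon\to0$. It is $n/2$ when calibration runs only to and from one distinguished party, which contradicts the $n$-party theorem of Collina et al. It is $(\frac1\pi\ln n+O(1))^2$ when everyone is calibrated against everyone. If each party is calibrated *jointly* against any $k$ others, the slowdown is $\Theta(\log n/\log k)$ for $k\ge\log^2n$, and it is bounded if and only if $k=n^{\Omega(1)}$. Behind this result is a version of Doob's inequality, of optimal order, for processes that look like martingales given any $k$ past values. Finally, we show that two conditioning events per message restore the Bayesian rate if they are chosen adaptively.

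## 1 Introduction

Imagine a panel of clinicians and predictive models estimating a patient's risk. They go around the table announcing probabilities until everyone is close. If the panelists are Bayesians with a common prior, the number of times each must speak does not grow with the panel. Any dissent, by anyone, moves the public belief, and the public belief can only move so much.

Collina, Goel, Gupta and Roth [CGGR24] replace Bayesian reasoning by *conversation calibration*: a forecast should be unbiased given its own value and an interlocutor's last forecast. They extend it to a panel through pairwise conditions, since conditioning on all the other forecasts at once takes exponentially many events. This raises two questions.

1. Does a pairwise calibrated panel agree as quickly as a Bayesian one?
2. If not, how much joint conditioning closes the gap?

We answer both. The difficulty is specific to panels. A different member can dissent on each instance, so the conversation continues even though any fixed pair of members is usually close.

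### 1.1 Our Model and Results

There are $n$ agents, who cyclically announce forecasts of a label $y\in[0,1]$. One trip around the table is a *pass*, and its first speaker is the *chair*. Let $\tau$ be the number of passes before the first one in which everyone is within $\epsilon/2$ of the chair. Bayesians have $\mathbb E\tau\le1+1/\epsilon^2$.

**Pairwise Calibration.** A graph $G$ records who is calibrated against whom. The two cases proposed in [CGGR24] are the *star*, centered at the chair, and the *complete* graph.

**Theorem 1.1 (Informal, see Theorem 3.1).** *As $\epsilon\to0$, the worst-case value of $\mathbb E\tau$ is $(\kappa(G)+o(1))/\epsilon^2$, where $\kappa(G)$ is the value of an extremal problem with second-moment constraints. It equals $n/2$ for the star and $(\frac1\pi\ln n+O(1))^2$ for the complete graph.*

The arXiv version of [CGGR24] states that the number of passes is independent of $n$ in both cases. Corollary 3.2 gives counterexamples. The two-party results of that paper are unaffected.

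**Joint Calibration.** Suppose instead that each forecast is unbiased given itself and the latest forecasts of any $k$ other agents.

**Theorem 1.2 (Informal, see Theorem 4.1).** *For small $\epsilon$, the worst-case value of $\epsilon^2\,\mathbb E\tau$ is $\Theta(\log n/\log k)$ when $k\ge\log^2n$. It is $\Omega(\log n/\log\log n)$ for all smaller $k$.*

So matching the Bayesians in this way requires conditioning on $n^{\Omega(1)}$ forecasts at once.

**A Standing Proposal.** These conditions all look at messages in fixed positions. Comparing against a running summary does much better.

**Theorem 1.3 (Informal, see Theorem 5.1).** *The panel can maintain a public number $q$ with the following property. If each forecast is unbiased on the two events that it is well above and well below $q$, then $\mathbb E\tau\le16/\epsilon^2$. This condition can be enforced efficiently online.*

### 1.2 Related Work

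**Agreement.** Aaronson [Aar05] made Aumann's theorem [Aum76] quantitative by a second-moment potential argument, which [CGGR24] and our upper bounds also use. Later work studies what such conversations learn [CGG+25, BEHR26, SHG+26], and how forecasts aggregate along a network [KRR25, BHH+26]. We know of no earlier lower bound separating calibrated agents from Bayesians in their time to agreement.

**Limited Independence.** Processes with $\mathbb E[X_r\mid X_s]=X_s$ for $s<r$ are known as weak martingales [Nel70, Ber76]. The closest probabilistic work to ours is by Narayanan [Nar18]. He shows that pairwise independent random walks can lose the Rademacher–Menshov factor $\log^2n$, whereas $4$-wise independence already gives a Kolmogorov inequality. Theorem 4.3 shows that the martingale property has no such constant threshold. Our constant $1/\pi$ comes from known estimates for the triangular all-ones matrix [Mat93, MNT20, HKU25].

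**Techniques.** Our lower bound for joint calibration uses duality with low-degree functions, as in [Baz09], and symmetrization followed by Markov's inequality, as in [NS94]. The upper bound combines Rademacher–Menshov chaining with a pathwise argument in the style of [ABP+13]. The standing proposal moves by the update familiar from multicalibration [HKRR18].

## 2 Preliminaries

Throughout, $n\ge7$, $m=\lfloor(n-1)/2\rfloor$ and $0<\epsilon\le1$. We write $\log$ for $\log_2$.

### 2.1 Agreement Protocols

A *conversation* is a joint distribution of a label $y$ and messages $p_0,p_1,\dots$, all in $[0,1]$. The randomness may be over an instance, or over a uniformly chosen day of a repeated interaction. Agent $r\bmod n$ sends $p_r$, and agent $0$ is the chair. Pass $c\ge0$ is $(p_{cn},\dots,p_{cn+n-1})$. If the protocol halts, we define every unsent message to be $y$.

Write $\operatorname{osc}$ for maximum minus minimum. We measure disagreement within a pass $z$ in two ways:
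$$\Phi(z)=\max_{0<r<n}|z_r-z_0|,\qquad \Psi(z)=\min\{\operatorname{osc}(z_0,\dots,z_m),\ \operatorname{osc}(z_m,\dots,z_{n-1})\}.$$

**Definition 2.1 (Agreement Time).** The agreement time $\tau$ is the index of the first pass with $\Phi<\epsilon/2$. A conversation *stalls for $N$ passes*, where $N$ may be random, if $\Psi\ge\epsilon$ in each of the first $N$ passes and $p_r=y$ for all $r>nN$.

The time $\tau$ corresponds to testing for agreement at the end of each pass. The protocol of [CGGR24] tests after every message, so it halts within $n(\tau+1)$ messages.

Stalling gives lower bounds under either rule. Any $n$ consecutive messages among the first $nN$ contain one of the two halves of some pass, and hence two messages at distance at least $\epsilon$. So no test of $\epsilon$-agreement can halt the protocol before round $nN$. In particular $\tau\ge N$, and our convention for unsent messages leaves the conversation unchanged.

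### 2.2 Calibration

We say $p_r$ is *calibrated against* a set $S$ of earlier rounds if $\mathbb E[y\mid p_r,(p_s)_{s\in S}]=p_r$. Unsent messages contribute no bias. So for $|S|=1$ this is the zero-error form of conversation calibration, which is measured on the days that reach round $r$.

**Definition 2.2 (Pairwise Calibration).** A *calibration graph* $G$ has vertices $0,\dots,n$ and edges $(s,r)$ with $0<r-s<n$. It must contain the *star*, which consists of $(0,r)$ and $(r,n)$ for $0<r<n$. The *complete* graph has every allowed edge. A conversation is *$G$-calibrated* if $p_{cn+r}$ is calibrated against $p_{cn+s}$ for every $c\ge0$ and every edge $(s,r)$.

Vertices $0$ and $n$ are consecutive turns of the chair.

**Definition 2.3 (Joint Calibration).** A conversation is *$k$-wise calibrated* if each $p_r$ with $r\ge1$ is calibrated against every set of at most $k$ of the preceding $n-1$ rounds.

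A $1$-wise calibrated conversation is $G$-calibrated for the complete graph. Let $e_r=\mathbb E(p_r-y)^2$. If $p_r$ is calibrated against $p_s$, then $e_r\le\operatorname{Var}(y)\le1/4$, and expanding the square gives
$$\mathbb E(p_r-p_s)^2=e_s-e_r.\tag{1}$$

**Lemma 2.4.** *Suppose $e_n\le1/4$, and every pass $c\ge1$ satisfies $\Pr[\Phi\ge\epsilon/2]\le4\kappa(e_{cn}-e_{cn+n})/\epsilon^2$. Then $\mathbb E\tau\le1+\kappa/\epsilon^2$.*

*Proof.* The time $\tau$ is at most the number of passes with $\Phi\ge\epsilon/2$, and the sum over $c\ge1$ telescopes. ∎

Bayesians satisfy $\mathbb E[y\mid p_0,\dots,p_r]=p_r$, so their messages form a martingale. By Kolmogorov's inequality, the lemma applies to them with $\kappa=1$.

## 3 Agreement under Pairwise Calibration

Call a random vector $(Z_0,\dots,Z_n)$ with $Z_0=0$ *feasible* for $G$ if there are numbers $v_0=0,v_1,\dots,v_n=1$ such that
$$\mathbb E(Z_r-Z_s)^2=v_r-v_s\quad\text{for every edge }(s,r).\tag{2}$$
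Let $\kappa(G)$ be the supremum of $\mathbb E\Phi(Z)^2$ over feasible $Z$.

**Theorem 3.1.** *Every $G$-calibrated conversation has $\mathbb E\tau\le1+\kappa(G)/\epsilon^2$. For fixed $G$ and $\epsilon\to0$, there are $G$-calibrated conversations with $\mathbb E\tau\ge(\kappa(G)-o(1))/\epsilon^2$. For the complete graph they can be taken $1$-wise calibrated. Moreover,*
$$\kappa(\mathrm{star})=\frac n2,\qquad\kappa(\mathrm{complete})=\Big(\frac{\ln n}{\pi}+O(1)\Big)^2.$$

**Corollary 3.2.** *Let $\epsilon$ be sufficiently small in terms of $n$. Some star-calibrated conversation stalls for at least $n/(100\epsilon^2)$ passes with probability at least $3/4$. Some $1$-wise calibrated conversation stalls for $\Omega(\log^2n/\epsilon^2)$ passes with probability at least $3/4$.*

The upper bound uses only (1). The lower bound says that for small $\epsilon$, the rest of the calibration condition is of no further help. The idea is to spread the chair's forecast over many values, so that a single message says little about how far it is from the chair's. The bias that remains can then be cancelled exactly by rare corrections. The following proposition, proved in Appendix A, carries this out.

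**Proposition 3.3.** *Let $\Theta\in\{\Phi,\Psi\}$, let $Z$ be feasible for $G$, and let $Q=\mathbb E\Theta(Z)^2>0$. For all small $\theta>0$ there are a $G$-calibrated conversation and a random integer $N$ such that:*

1. *$\Theta\ge\theta$ in each of the first $N$ passes, and $p_r=y$ for $r>nN$;*
2. *as $\theta\to0$, we have $\mathbb EN\ge(1-o(1))Q/(4\theta^2)$, and $\Pr[N\le t]\le(1+o(1))4\theta^2t/Q$ for all $t>0$.*

*The label is binary and each message takes finitely many values. If $G$ is complete, the conversation is $1$-wise calibrated.*

*Proof of Theorem 3.1.* By (1), the vector $Z_r=p_{cn+r}-p_{cn}$ satisfies (2) with $v_r=e_{cn}-e_{cn+r}$. Rescaling gives $\mathbb E\Phi(Z)^2\le\kappa(G)v_n$; if $v_n=0$, the star edges force $Z=0$. Chebyshev's inequality and Lemma 2.4 give the upper bound. The lower bound is Proposition 3.3 with $\Theta=\Phi$ and $\theta=\epsilon/2$.

*The star.* Put $a^2=\mathbb EZ_n^2/4$ and $Y_r=Z_r-Z_n/2$. Feasibility says exactly that $a^2+\mathbb EY_r^2=1/2$ for $0<r<n$. Since $\Phi(Z)\le|Z_n|/2+(\sum_{0<r<n}Y_r^2)^{1/2}$, Cauchy–Schwarz gives
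$$\|\Phi(Z)\|_2\le a+\sqrt{(n-1)(1/2-a^2)}\le\sqrt{n/2}.$$
Equality holds for $a=1/\sqrt{2n}$, $Z_n=2a$ and $Z_r=a+(n-1)a\,\mathbb 1[r=J]$, with $J$ uniform on $\{1,\dots,n-1\}$.

*The complete graph.* Let $A$ be the $j\times j$ lower triangular all-ones matrix. We use two known facts [Mat93, MNT20; see HKU25, Theorem 1 and Lemma 2].

- There is a factorization $A=BC$ in which the columns of $C$ have norm at most $1$ and the rows of $B$ have norm at most $\gamma_j=\frac1\pi\ln j+O(1)$.
- The mean singular value of $A$ is $\sigma_j=\frac1\pi\ln j+O(1)$.

Take $j=n-1$. For feasible $Z$, the first $j$ increments form a vector $\Delta$ whose coordinates are orthogonal in $L^2$, with $\mathbb E\|\Delta\|^2\le1$. Hence $\mathbb E\Phi(Z)^2\le\gamma_j^2\,\mathbb E\|C\Delta\|^2\le\gamma_j^2$.

Conversely, take a singular value decomposition $A=U\Sigma V^\top$, and let $\Delta$ be column $J$ of $VU^\top$, with $J$ uniform. Then $\mathbb E\Delta\Delta^\top=I/j$, so the partial sums of $\Delta$, with $Z_n=Z_{n-1}$, are feasible. The coordinate $Z_J=(U\Sigma U^\top)_{JJ}$ has mean $\sigma_j$, so $\mathbb E\Phi(Z)^2\ge\sigma_j^2$. ∎

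*Proof of Corollary 3.2.* We apply Proposition 3.3 with $\Theta=\Psi$ and $\theta=\epsilon$.

For the star, set a uniformly random coordinate in $\{1,\dots,m\}$ to $\sqrt{m/2}$. Set a uniformly random coordinate in $\{m+1,\dots,n-1\}$ to $\sqrt{(n-1-m)/2}$, and all others to zero. This is feasible, and $Q\ge m/2\ge3n/16$. Hence $\Pr[N\le n/(100\epsilon^2)]\le64/300+o(1)$.

For the complete graph, take $\Delta$ as above with $j=m$. Use the increments $\Delta/\sqrt2$, then the same increments multiplied by an independent fair sign, then zeros. This is feasible, and $Q\ge\sigma_m^2/2$. ∎

**Remark 3.4.** The theorem in Appendix E of [CGGR24] states that star-calibrated agents agree on a $1-\delta$ fraction of $T$ days within $n/(\epsilon^2\delta/4-\eta(T))$ messages. Here $\eta(T)$ collects the calibration and bucketing errors.

Our example applies in that finite-horizon model. Replace all messages after the first $\lceil n/(100\epsilon^2)\rceil$ passes by $y$, which makes the support finite. Allot the $T$ days to the atoms in proportion to their probabilities, up to rounding. Every unnormalized calibration error is then bounded independently of $T$, so $\eta(T)\to0$ for buckets of width $T^{-1/2}$. Taking $\delta=1/2$ and $n>800$ contradicts the stated bound.

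The proof there obtains progress of order $\epsilon^2\delta/n$ per pass, but counts it once per message. Counting it once per pass gives $O(n^2/(\epsilon^2\delta))$ messages. Corollary 3.2 shows that this dependence on $n$ is tight.

## 4 Agreement under Joint Calibration

The construction of Section 3 hides a message's distance from the chair, and conditioning on two messages defeats it. The slowdown nevertheless persists.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ such that for $1\le k<n$:*

1. *If $k\ge\log^2n$, every $k$-wise calibrated conversation has $\displaystyle\mathbb E\tau\le\frac{C_0}{\epsilon^2}\cdot\frac{\log n}{\log k}$.*
2. *If $\epsilon\le c_0/(k\log n)^2$, some $k$-wise calibrated conversation stalls for $N$ passes, with $\displaystyle\mathbb EN\ge\frac{c_0}{\epsilon^2}\cdot\frac{\log n}{\log(k\log n)}$.*

The bounds match for $k\ge\log^2n$. Together they show that $\mathbb E\tau=O(1/\epsilon^2)$ is guaranteed uniformly in $n$ if and only if $k=n^{\Omega(1)}$. Both follow from a statement about a single pass.

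**Definition 4.2 ($k$-wise Martingale).** A square-integrable sequence $X_0=0,X_1,\dots,X_d$ is a *$k$-wise martingale* if
$$\mathbb E[X_{s+1}-X_s\mid X_{t_1},\dots,X_{t_k}]=0\quad\text{whenever }t_1,\dots,t_k\le s<d.$$

**Theorem 4.3.** *Let $k,H\ge1$ be integers.*

**(a)** *If $d\le b^H$ and $k\ge(b-1)H$ for some integer $b\ge2$, then every $k$-wise martingale satisfies*
$$\mathbb E\max_sX_s^2\le(1+\sqrt H)^2\,\mathbb EX_d^2.$$

**(b)** *If $d\ge b^{H+1}$ for $b=4k^2H(H+1)$, then some integer-valued $k$-wise martingale satisfies*
$$H\le\max_s|X_s|\le15bH\ \text{ always},\qquad\mathbb EX_d^2\le2600H.$$

Thus for $\log^2d\le k\le d$, the best constant in both Doob's and Kolmogorov's inequality has order $\log d/\log k$. For $H=1$, part (a) gives Doob's constant $4$.

### 4.1 The Maximal Inequality

Chaining over $H$ scales ordinarily costs $H^2$, because each scale is charged the whole variance. We show that all the scales together can be charged only once.

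*Proof of Theorem 4.3(a).* Extend $X$ by constants so that $d=b^H$. The *level* of a time $u$ is the least $\ell\ge0$ such that $b^{H-\ell}$ divides $u$. Let $M_\ell$ be the maximum of $X_u$ over times of level at most $\ell$. Thus $M_0=(X_d)_+$ and $M_H=\max_uX_u$.

For $u$ of level $\ell\ge1$, let $u^+$ be the next time of level less than $\ell$, and put $J_u=[u,u^+)$. Any two of these intervals are nested or disjoint. Each time lies in at most $b-1$ of them per level.

Fix $\lambda>0$, and let $I$ be the union of the $J_u$ with $X_u\ge\lambda$. Whether $s\in I$ depends on at most $(b-1)H\le k$ of the values $X_0,\dots,X_s$. Put
$$D_\lambda=\sum_{s\in I}\big[(\lambda-X_{s+1})_+-(\lambda-X_s)_+\big].$$
We have $(\lambda-x)_+=(x-\lambda)_++\lambda-x$, and the linear part contributes zero in expectation. Therefore
$$\mathbb ED_\lambda=\mathbb E\sum_{s\in I}\big[(X_{s+1}-\lambda)_+-(X_s-\lambda)_+\big]\le\mathbb E(X_d-\lambda)_+.$$
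The inequality holds because $X_s<\lambda$ for every $s<d$ outside $I$, so the omitted terms are nonnegative.

On the other hand, $D_\lambda$ telescopes to $\sum(\lambda-X_{u^+})_+$, summed over the maximal intervals $J_u$ with $X_u\ge\lambda$. Suppose $M_{\ell-1}<\lambda\le M_\ell$, and let $u$ be the first time of level $\ell$ with $X_u\ge\lambda$. No time of smaller level reaches $\lambda$, and no interval of larger level contains $u$. So $J_u$ is maximal, and $D_\lambda\ge\lambda-X_{u^+}\ge\lambda-M_{\ell-1}$.

Integrating over $\lambda>0$ gives
$$\mathbb E\sum_{\ell=1}^H(M_\ell-M_{\ell-1})^2\le\mathbb E(X_d)_+^2.$$
By Cauchy–Schwarz, $\|M_H\|_2\le(1+\sqrt H)\|(X_d)_+\|_2$. Square this and add the same bound for $-X$. ∎

### 4.2 A Process That Always Strays

We argue by duality, against a gambler who bets on the increments. Our random path climbs to height $H$ and comes back. To profit, the gambler must tell the way up from the way down. At any given height, the two histories differ by one completed excursion. A low-degree bet that reacts strongly to one excursion must be huge after many of them, and a huge bet can be punished by a jump.

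*Proof of Theorem 4.3(b).* **Duality.** Let $\Omega$ be the finite set of integer paths $x_0=0,\dots,x_d$ with $H\le\max|x_s|\le15bH$. Write $\Delta_s=x_{s+1}-x_s$. A *gambler* assigns to each step $s$ a bet $h_s(x)$, which is a sum of functions each depending on $k$ of $x_0,\dots,x_s$. Its *gain* is $\sum_s(\Delta_s^2+h_s\Delta_s)$.

Under a $k$-wise martingale, every gambler has expected gain $\mathbb E\sum\Delta_s^2=\mathbb EX_d^2$. Under any other distribution on $\Omega$, the expected gain is unbounded over gamblers. By linear programming duality, it suffices to show that every gambler gains at most $2600H$ on some path in $\Omega$. Fix a gambler.

**Loops.** Let $L=4k^2H$, so that $b=(H+1)L$. List the nodes of the complete $b$-ary tree of depth $H$ in preorder, and identify them with the first steps of the path. Any remaining steps are zero.

A *loop at $v$* is a random assignment of increments to the subtree of $v$. At a leaf it is zero. At any other node, draw $j$ uniformly from $\{1,\dots,HL\}$, and then $l$ uniformly from $\{j+1,\dots,j+L\}$. Step $+1$ at $v$, run an independent loop at child $j$, and step $-1$ at child $l$. All other steps in the subtree are zero. Every loop has total increment zero. A loop at the root reaches height $H$, so it lies in $\Omega$.

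**Contexts.** A *context* $(v,S)$ consists of a node $v$ and a set $S$ of left siblings of $v$ or of its ancestors. It defines a random history before $v$: step $+1$ at each proper ancestor of $v$, run independent loops at the nodes of $S$, and step zero elsewhere. Let $h(v,S)$ be the expected bet at $v$ after this history, and put
$$\beta=\max_{(v,S)}\frac{|h(v,S)|}{H+|S|}.$$

**Claim.** *A loop at $v$, run in context $(v,S)$, has expected gain at most $2H+13B$, where $B=\beta(H+|S|)$.*

Let $v$ have depth $a$. Let $v=v_a,\dots,v_H$ be the nodes of the nested loops. For $i>a$, let $w_i$ be the sibling of $v_i$ at which the path steps down. The expected gain is
$$2(H-a)+h(v,S)-\mathbb Eh(v_H,S)+\sum_{i=a+1}^H\mathbb E\big[h(v_i,S)-h(w_i,S\cup\{v_i\})\big].$$
The terms before the sum total at most $2H+2B$. It remains to bound each summand by $11B/H$.

Condition on $v_{i-1}$ and identify its children with $1,\dots,b$. For $R\subseteq\{1,\dots,l-1\}$ put $F_l(R)=h(l,S\cup R)$, so that $|F_l(R)|\le B+\beta|R|$. The summand is
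$$\mathbb E[F_j(\emptyset)-F_l(\emptyset)]+\mathbb E[F_l(\emptyset)-F_l(\{j\})].$$
The laws of $j$ and $l$ are within $1/H$ in total variation, so the first term is at most $2B/H$. The event $l\notin\{L+1,\dots,HL+1\}$ has probability at most $1/H$, and it contributes at most $3B/H$ to the second term.

Given any other value of $l$, the index $j$ is uniform on $W=\{l-L,\dots,l-1\}$. Let $R_p$ contain each element of $W$ independently with probability $p$, and put
$$f(p)=\frac{\mathbb EF_l(R_p)-F_l(\emptyset)}{p}.$$
Loops have total increment zero, so each position $x_t$ depends on at most one of the indicators $\mathbb 1[j'\in R]$. Hence $F_l$ has degree at most $k$ in these indicators. It follows that $f$ is a polynomial of degree less than $k$, with
$$f(0)=\sum_{j\in W}\big(F_l(\{j\})-F_l(\emptyset)\big).$$

For $1/(4k^2)\le p\le1$ we have $|f(p)|\le2B/p+\beta L\le12k^2B$. Markov's inequality for polynomials on $[0,1]$ gives $\|f'\|_\infty\le2k^2\|f\|_\infty$. Therefore $\|f\|_\infty\le12k^2B+\frac12\|f\|_\infty$, and so $|f(0)|/L\le6B/H$. The three contributions total $11B/H$, which proves the claim.

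**Conclusion.** If $\beta\le197$, the claim shows that a loop at the root has expected gain at most $2H+13\cdot197H\le2600H$.

Otherwise, take a context $(v,S)$ attaining $\beta$, and let $t=|S|$. Its history consists of at most $H$ upward steps and $t$ loops. Each of these starts in a context whose set is contained in $S$. So the history has expected gain at most
$$H\big(1+\beta(H+t)\big)+t\big(2H+13\beta(H+t)\big)\le(1+13\beta)(H+t)^2.$$
At $v$, jump by $14(H+t)$ in the direction opposite to the sign of $h(v,S)$, and then stay constant. Since $H+t\le bH$, the resulting path lies in $\Omega$. Its expected gain is at most
$$(1+13\beta+196-14\beta)(H+t)^2<0.$$
In both cases some path in $\Omega$ has gain at most $2600H$. ∎

### 4.3 From Passes to Conversations

*Proof of Theorem 4.1.* For part 1, fix a pass $c\ge1$ and put $X_s=p_{cn+s}-p_{cn}$ for $s\le n-1$. A bounded function $g$ of $k-1$ of $X_0,\dots,X_s$ depends on at most $k$ messages. Calibration in rounds $cn+s$ and $cn+s+1$ gives
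$$\mathbb E[p_{cn+s}\,g]=\mathbb E[yg]=\mathbb E[p_{cn+s+1}\,g].$$
So $X$ is a $(k-1)$-wise martingale. By (1), $\mathbb EX_{n-1}^2\le e_{cn}-e_{cn+n}$.

Take $b=\lfloor\sqrt k\rfloor$ and $H=\lceil\log_bn\rceil$. The hypotheses force $n>16$ and $b\ge4$. Hence $H\le\log n\le\sqrt k$ and $(b-1)H\le k-1$. Theorem 4.3(a) and Lemma 2.4 give $\mathbb E\tau\le1+(1+\sqrt H)^2/\epsilon^2$.

For part 2, let $X$ be a $(k+1)$-wise martingale of length $m$ from Theorem 4.3(b), with $H$ as large as that theorem allows. If no $H$ is allowed, take $H=1$ and let $X$ make a single fair $\pm1$ step. In either case $H=\Omega(\log n/\log(k\log n))$ and $b=O((k\log n)^2)$. For small $c_0$ we thus have $30b\epsilon\le1/4$.

Start at $p_0=1/2$. While the chair's message lies in $(1/4,3/4)$, let the next $n$ increments be those of two fresh independent copies of $\epsilon X/H$, followed by zeros. All messages stay in $[0,1]$, and each such pass has $\Psi\ge\epsilon$. Let $N$ be the first pass whose chair message lies outside $(1/4,3/4)$. Draw $y\sim\mathrm{Bernoulli}(p_{nN})$, and let all later messages equal $y$.

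The chair's messages form a mean-zero random walk whose step variance is positive and at most $5200\epsilon^2/H$. Wald's identity gives $\mathbb EN\ge H/(16\cdot5200\,\epsilon^2)$.

It remains to check calibration. Let round $r$ lie in pass $c$, and let $g$ be a function of $p_r$ and $k$ earlier messages. Condition on $p_0,\dots,p_{cn}$.

- If $N\le c$, then either $p_r=y$, or $r=nN$ and $y$ is drawn with mean $p_r$.
- If $N>c$, then $y$ has conditional mean $p_{cn+n}$ given the whole pass. The bias $\mathbb E[(y-p_r)g]$ is therefore $\sum_{s=r}^{cn+n-1}\mathbb E[(p_{s+1}-p_s)g]$. Each term vanishes, because the two copies are independent $(k+1)$-wise martingales. ∎

## 5 Agreement with a Standing Proposal

The panel now keeps a public *standing proposal*. Let $\theta=\epsilon/4$ and $q_0=p_0$. For $r\ge1$, put
$$\sigma_r=\operatorname{sign}(p_r-q_{r-1})\cdot\mathbb 1\big[|p_r-q_{r-1}|\ge\theta\big],\qquad q_r=q_{r-1}+\theta\sigma_r.$$

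**Theorem 5.1.** *If $\mathbb E[\sigma_r(p_r-y)]\le\eta$ for some $\eta\ge0$ and all $1\le r<nK$, then*
$$\mathbb E\min(\tau,K)\le\frac{16}{\epsilon^2}+\frac{8nK\eta}{\epsilon}.$$

*Proof.* Since $\sigma_r(p_r-q_{r-1})\ge\theta|\sigma_r|$,
$$(q_{r-1}-y)^2-(q_r-y)^2=2\theta\sigma_r(y-q_{r-1})-\theta^2|\sigma_r|\ge\theta^2|\sigma_r|-2\theta\sigma_r(p_r-y).$$
Summing gives $\theta^2\,\mathbb E\sum_{r<nK}|\sigma_r|\le1+2\theta nK\eta$. If the proposal does not move during a pass, every message in that pass is at distance less than $\theta$ from it, so $\Phi<\epsilon/2$. Hence $\min(\tau,K)\le\sum_{r<nK}|\sigma_r|$. ∎

Bayesians satisfy the hypothesis with $\eta=0$. It can also be enforced without a prior, using the algorithm of [NRRX23] in the form quoted in [CGGR24, Section 5]. That algorithm takes a finite family $\mathcal E$ of events, which may depend on the day's context and on the forecast. It runs in polynomial time, and against adaptive labels, with probability $1-\alpha$, its total bias over $T$ days on each event is
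$$O\Big(\log(|\mathcal E|T)+\sqrt{T\log(|\mathcal E|/\alpha)}\Big).$$

Run one copy for each round $r$, with the two events $\sigma_r=\pm1$. A union bound gives $\eta=O(\sqrt{\log(nK/\alpha)/T})$ with probability $1-\alpha$. Take $K=\lceil32/(\epsilon^2\delta)\rceil$. After $T=\tilde O(n^2/(\epsilon\delta)^2)$ days, the panel has agreed within $K$ passes on a $1-\delta$ fraction of them. This is the order of the bound claimed in [CGGR24], under a different tractable condition.

## 6 Discussion and Conclusion

For two parties, the potential argument for agreement needs only identity (1). A panel also needs a maximal inequality, and Bayesians obtain one by reasoning about the *first* dissent. Our lower bounds show that calibration against any $n^{o(1)}$ fixed messages cannot imitate that reasoning. A standing proposal supplies it directly.

Two questions remain open. For $2\le k<\log^2n$, our bounds place the slowdown between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$, and do not determine its order. Also, our lower bounds let $\epsilon$ shrink with $n$, although inverse polylogarithmic $\epsilon$ suffices in Theorem 4.1 when $k$ is fixed. We do not know the answer when $\epsilon$ is fixed and $n$ grows.

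## References

- [Aar05] S. Aaronson. The complexity of agreement. STOC, 2005.
- [ABP+13] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*, 2013.
- [Aum76] R. Aumann. Agreeing to disagree. *Ann. Statist.*, 1976.
- [Baz09] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
- [BEHR26] M. Bedaywi, S. Emmons, N. Haghtalab, S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327.
- [Ber76] J. Berman. An example of a weak martingale. *Ann. Probab.*, 1976.
- [BHH+26] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, S. Taherijam. Optimal networks for agentic information aggregation. arXiv:2609.35537.
- [CGG+25] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi. Collaborative prediction: tractable information aggregation via agreement. arXiv:2504.06075.
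- [CGGR24] N. Collina, S. Goel, V. Gupta, A. Roth. Tractable agreement protocols. arXiv:2411.19791.
- [HKRR18] U. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
- [HKU25] M. Henzinger, N. Kalinin, J. Upadhyay. Normalized square root: sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334.
- [KRR25] M. Kearns, A. Roth, E. Ryu. Networked information aggregation via machine learning. 2025.
- [Mat93] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.
- [MNT20] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.
- [Nar18] S. Narayanan. Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.
- [Nel70] P. Nelson. A class of orthogonal series related to martingales. *Ann. Math. Statist.*, 1970.
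- [NRRX23] G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651.
- [NS94] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- [SHG+26] M. Shi, M. Hussing, I. Globus-Harris, N. Collina, A. Roth, S. Goel. Narrowing the collaboration gap, probably. arXiv:2610.19215.
- [Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

## A Additional Material from Section 3

We prove Proposition 3.3. Fix a small $\eta>0$. Note that $\Theta$ is continuous, even, positively homogeneous and translation invariant, and that it ignores the coordinate $z_n$.

**Lemma A.1.** *There are an integer $D\ge1$ and a symmetric, finitely supported random vector $X\in\mathbb Z^{n+1}$ with $X_0=0$ and $\Theta(X)\ge D$, which satisfies (2) with $v_0=0$ and $v_n\le D^2/((1-3\eta)Q)$.*

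*Proof.* With probability $\eta$, replace $Z$ by a simple random walk with steps $\pm n^{-1/2}$. The result is still feasible, and its second-moment matrix $\Sigma$ on coordinates $1,\dots,n$ is positive definite.

Weight its law by $(1-\eta)\Theta(Z)^2$, and map $Z$ to $Z/\Theta(Z)$. This gives a measure on $\{\Theta=1\}$ of mass at least $(1-\eta)^2Q$, with second moments $\preceq(1-\eta)\Sigma$. Truncate it to a bounded set, and move its mass slightly onto finitely many rational points with $\Theta\ge1$. We can keep the mass at least $(1-3\eta)Q$ and the second moments $\prec\Sigma$.

The directions of rational points with $\Theta\ge1$ are dense. So their matrices $zz^\top$ generate a convex cone containing every positive definite matrix. We may therefore add finitely many such atoms to make the second moments exactly $\Sigma$. Finally, symmetrize, normalize the mass, and multiply by a common denominator $D$. ∎

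Call $z\in\mathbb Z^{n+1}$ *good* if $\Theta(z)\ge D$. In the next three lemmas all measures are finitely supported, and subscripts on measures denote marginals.

**Lemma A.2.** *Let signed measures $\lambda_{sr}$ on $\mathbb Z^2$, one for each edge, have consistent marginals $\lambda_r$. Then they are the edge marginals of a signed measure on good paths. Each of these paths starts at $0$ or at a first coordinate of the support of some $\lambda_{0r}$.*

*Proof.* Let $z^*=(0,L,2L,\dots,nL)$ with $L$ large, and let $t$ be the common total mass. Write $[\cdot]$ for the extension of a measure to paths that fills in the missing coordinates from $z^*$. Take
$$t\delta_{z^*}+\sum_r\big([\lambda_r]-t\delta_{z^*}\big)+\sum_{(s,r)\in G}\big([\lambda_{sr}]-[\lambda_s]-[\lambda_r]+t\delta_{z^*}\big).$$
On projecting to an edge $(s,r)$, the terms of all other vertices and edges vanish, and the rest sum to $\lambda_{sr}$.

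Each path differs from $z^*$ in at most two places. Since $m\ge3$, each half retains a coordinate $rL$ with $r\ge1$. So the path is good for large $L$. ∎

**Lemma A.3.** *Every good path $z$ has positive probability under some martingale that starts at $z_0$ and is supported on good paths.*

*Proof.* At step $r$, as long as the path has followed $z$, use the increment $z_r-z_{r-1}$ with probability $1/2$. Otherwise use $-(z_r-z_{r-1})\pm L$ with a fair sign, and make fair $\pm L$ steps from then on. For large $L$, each half either agrees with $z$ or contains a step of size at least $2D$. ∎

The next lemma builds one calibrated pass, in a form that can be repeated.

**Lemma A.4.** *There are distributions $\alpha$ and $\bar\gamma$ on $\mathbb Z$, and a finitely supported pair $(P,Y)$ consisting of a good path and a real number, such that:*

1. *$\mathbb E[Y\mid P_0]=P_0$, and $\mathbb E[Y\mid P_s,P_r]=P_r$ for every edge $(s,r)$;*
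2. *$P_0\sim\alpha$ and $P_n\sim\alpha*\bar\gamma$;*
3. *$\bar\gamma$ has mean zero and variance in $(0,(1+2\eta)v_n]$.*

*Proof.* **Step 1: Removing the drift.** The *drift* of a signed measure $\mu$ on the edge $(s,r)$ is the function
$$a\mapsto\int(z_r-z_s)\,\mathbb 1[z_s=a]\,d\mu.$$
For $w:\mathbb Z\to\mathbb R$, put $\nabla w(a)=w(a)-w(a-1)$. Let $w*\mu$ be the sum over $u$ of $w(u)$ times $\mu$ shifted by $u$ in every coordinate. The drift of $w*\mu$ is $w$ convolved with the drift of $\mu$.

Let $\xi$ be the law of $X$. Its drift is $\nabla g_{sr}$, where $g_{sr}(a)=\mathbb E[(X_r-X_s)\mathbb 1[X_s\le a]]$. By symmetry of $X$, the function $g_{sr}$ is finitely supported. Put $c_r=(v_r-\mathbb EX_r^2)/2$. By (2),
$$\sum_ag_{sr}(a)=-\mathbb E[(X_r-X_s)X_s]=c_r-c_s.$$
Define
$$\lambda_r=c_r(\delta_1-\delta_0),\qquad\lambda_{sr}(a,\cdot)=\lambda_s(a)\delta_0+\big(g_{sr}(a)+a\lambda_s(a)\big)(\delta_1-\delta_0).$$
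Then $\lambda_{sr}$ has marginals $\lambda_s,\lambda_r$ and drift $g_{sr}$, and it vanishes when $s=0$. Lemma A.2 gives a signed measure $\lambda$ on good paths starting at $0$ that has these marginals, and hence total mass zero. Mixing the martingales of Lemma A.3 gives a martingale law $\rho$ on such paths, and an integer $C$, with $C\rho\ge|\lambda|$.

For a large integer $R$, put
$$\alpha(u)=\frac{(R-|u|)_+}{R^2},\qquad w(u)=\frac{(R-C-|u|)_+}{R^2},\qquad\mu=w*\xi-(\nabla w)*\lambda+(\alpha-w)*\rho.$$
Wherever $\nabla w\ne0$, we have $|\nabla w|=R^{-2}$ and $\alpha-w=CR^{-2}$. So $\mu\ge0$. Its initial marginal is the probability distribution $\alpha$. Its drift on every edge is $w*\nabla g_{sr}-\nabla w*g_{sr}=0$. In particular, $\mu_n$ has mean zero.

**Step 2: Controlling the last coordinate.** In this step, implied constants are independent of $R$ and $a$. Put $\Gamma_f(a)=\sum_uf(u)(u-a)_+$. The second difference of $\Gamma_f$ is $f$, so for integer $x$,
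$$\Gamma_f(a-x)-\Gamma_f(a)=x\Big(\sum_{u>a}f(u)+\frac{f(a)}2\Big)+\frac{x^2}2f(a)+O\big(|x|^3\|\nabla f\|_\infty\big).\tag{3}$$
Apply (3) with $x=z_n$ to the three terms of $\mu$. Up to $O(R^{-2})$, they contribute $w(a)\mathbb EX_n^2/2$, $w(a)c_n$ and $0$ to $\Gamma_{\mu_n}(a)-\Gamma_\alpha(a)$. Hence
$$\Gamma_{\mu_n}(a)-\Gamma_\alpha(a)\le v_n\alpha(a)/2+O(R^{-2}).$$
For large $R$, the left side is zero when $|a|>2R$.

Fix an integer $J$ with $J^2\ge2v_n$. Let $\gamma$ put mass $v_n/(2J^2)$ on each of $\pm J$, mass $\eta v_n/(32R^2)$ on each of $\pm4R$, and the rest on $0$. Its variance is $(1+\eta)v_n$. We have $\Gamma_{\alpha*\gamma}\ge\Gamma_\alpha$ everywhere. For $|a|\le2R$,
$$\Gamma_\alpha(a-4R)+\Gamma_\alpha(a+4R)-2\Gamma_\alpha(a)=\sum_u\alpha(u)(4R-|u-a|)_+\ge R.$$
Together with (3), this gives, for $|a|\le2R$,
$$\Gamma_{\alpha*\gamma}(a)-\Gamma_\alpha(a)\ge\frac{v_n\alpha(a)}2+\frac{\eta v_n}{32R}-O(R^{-2}).$$
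Fix $R$ so large that $\Gamma_{\mu_n}\le\Gamma_{\alpha*\gamma}$ everywhere. The means are equal, so $\mu_n$ is dominated by $\alpha*\gamma$ in the convex order.

**Step 3: Adding a label.** Since $\mu$ has no drift, the signed measures $\Lambda_{sr}(a,a')=a'\mu_{sr}(a,a')$ have consistent marginals $a\mu_r(a)$. By Lemma A.2, they come from a signed measure $\Lambda$ on good paths starting in the support of $\alpha$. By Lemma A.3, there is a martingale law $\rho'$ on good paths, with initial law $\alpha$, that is positive on the support of $\Lambda$.

For $0<\zeta<1$, draw $P$ from $(1-\zeta)\mu+\zeta\rho'$ and set
$$Y=\frac{(1-\zeta)\Lambda(P)+\zeta P_n\,\rho'(P)}{(1-\zeta)\mu(P)+\zeta\rho'(P)}.$$
Summing over paths with given $(P_s,P_r)$ shows that $\mathbb E[Y\mid P_s,P_r]=P_r$ on every edge. The edge $(0,1)$ has no drift, so also $\mathbb E[Y\mid P_0]=P_0$.

Let $\gamma'$ be uniform on $\pm L'$, where $L'$ bounds the support of $\rho'_n$. Then $\rho'_n$ is dominated by $\alpha*\gamma'$ in the convex order. Choose $\zeta$ so small that $\bar\gamma=(1-\zeta)\gamma+\zeta\gamma'$ has variance at most $(1+2\eta)v_n$. The law of $P_n$ is dominated by $\alpha*\bar\gamma$.

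Strassen's theorem [Str65] says that two laws in convex order can be coupled as one martingale step. So there is an increment, drawn given $P_n$ alone and with conditional mean zero, that carries $P_n$ to the law $\alpha*\bar\gamma$. Add this increment to both $P_n$ and $Y$. This preserves goodness and property 1. ∎

*Proof of Proposition 3.3.* Let $M$ bound $|Y|$ and every $|P_r|$. It does not depend on $\theta$. Put $\pi(x)=\frac12+\theta x/D$ and $A=D/(2\theta)-M$, which is positive for small $\theta$.

We build a random walk $W_c$ with steps drawn from $\bar\gamma$, and let $N$ be the first $c$ with $|W_c|>A$. For $c\le N$, the chair opens pass $c$ with $\pi(W_c+U_c)$. We maintain the following invariant, conditionally on $W_0,\dots,W_c$:
$$U_c\sim\alpha,\qquad\Pr[y=1\mid U_c]=\pi(W_c+U_c).$$
Start with $W_0=0$, and draw $U_0$ and the binary label $y$ accordingly.

Suppose $c<N$. Consider the joint law in which $(P,Y)$ is as in Lemma A.4 and the label is Bernoulli with mean $\pi(W_c+Y)\in[0,1]$. Since $\mathbb E[Y\mid P_0]=P_0$, the law of $P_0$ and this label matches that of $(U_c,y)$. Using fresh randomness, draw $P$ from its conditional law given that $P_0=U_c$ and the label is $y$. Then $(P,y)$ has exactly that joint law. Send
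$$p_{cn+r}=\pi(W_c+P_r),\qquad0\le r\le n.$$
This pass has $\Theta\ge\theta$, and it is calibrated on every edge.

Next draw $(V,U_{c+1})$ from $\bar\gamma\otimes\alpha$, conditioned on $V+U_{c+1}=P_n$, and put $W_{c+1}=W_c+V$. Since $P_n\sim\alpha*\bar\gamma$ and $\mathbb E[Y\mid P_n]=P_n$, the invariant is preserved. After round $nN$ every message is $y$, which is calibrated against anything.

Wald's identity gives $\mathbb EN\ge A^2/\operatorname{Var}(\bar\gamma)$. Kolmogorov's inequality gives $\Pr[N\le t]\le t\operatorname{Var}(\bar\gamma)/A^2$. As $\theta\to0$,
$$\frac{A^2}{\operatorname{Var}(\bar\gamma)}\ge(1-o(1))\,\frac{1-3\eta}{1+2\eta}\cdot\frac Q{4\theta^2}.$$
Letting $\eta\to0$ slowly with $\theta$ gives the stated bounds.

For $1$-wise calibration, it remains to treat a message $p_{(c+1)n+r}$ against a message $p_{cn+s}$ from the previous pass, where $0<r,s<n$. Condition on $W_0,\dots,W_{c+1}$ and $U_{c+1}$. We may assume $c+1<N$, since otherwise the later message is $y$.

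By the edge $(s,n)$, further conditioning on $p_{cn+s}$ does not change the mean of $y$. As $y$ is binary, it is conditionally independent of $p_{cn+s}$. The next pass is drawn from $(W_{c+1},U_{c+1},y)$ with fresh randomness, so $p_{cn+s}$ is conditionally independent of that pass and $y$ together. Calibration against $p_{cn+s}$ now follows from the edge $(0,r)$. ∎
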